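# A Short Proof of the Superlinear Convergence of a Smoothing Newton-Type Algorithm for Convex Quadratically Constrained Quadratic Programming under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Sun and Zhao proposed a smoothing Newton-type algorithm for convex quadratically constrained quadratic programs. Their main theorem asserts convergence of order $1+t_1$, where $t_1\in(0,1]$ is a parameter, under the Slater condition, strict complementarity, a second-order condition and a constant range condition. We give a short proof under these assumptions. The range condition forces the active gradients to be linearly independent, and the algorithm is then a small perturbation of Newton's method for a nonsingular system. Convergence of the iterates and the rates for the residual and the smoothing parameter are proved for all $t_1\in(0,1]$. The rate for the distance of the primal-dual iterates to the solution set is proved for $t_1<1$, and we show that it can fail for $t_1=1$. The same conclusions hold under a weaker range condition that allows nonisolated solutions.

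**Keywords:** smoothing Newton method, strict complementarity, superlinear convergence

**Mathematics Subject Classification:** 90C33, 65K10

## 1. Introduction

We consider the convex quadratically constrained quadratic program

$$
\min\ f_0(x)\qquad\text{s.t.}\quad f(x)\le 0, \tag{1.1}
$$

where $x\in\Re^n$, $f=(f_1,\dots,f_m)^T$ with $m\ge1$, and each $f_j$ is a polynomial of degree at most two with positive semidefinite Hessian $P^j$.

The local analysis of smoothing Newton-type methods usually rests on a nonsingularity condition, as in Qi, Sun and Zhou [6]. For interior point methods, strict complementarity and second-order information can serve instead [7, 8, 10]. Huang, Qi and Sun [3] obtained a result of the second kind for a smoothing method for monotone linear complementarity problems, and Huang, Sun and Zhao [4] extended their approach to (1.1). Fast convergence to nonisolated solutions is also known for stabilized SQP methods [2, 11] and for damped Newton-type methods under error bounds [5, 12].

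The main theorem of [4], Theorem 5.3, concerns an accumulation point $z^*$ of the iterates $z^k=(\mu_k,w^k)$, where $\mu_k$ is the smoothing parameter and $w^k$ is the primal-dual variable. Under the Slater condition, strict complementarity, a second-order condition and a constant range condition, it asserts that

1. the whole sequence converges to $z^*$;
2. the residual and $\mu_k$ converge to zero with Q-order $1+t_1$;
3. so does the distance of $w^k$ to the solution set.

Its proof, which is the only one we know, takes a section and seven appendices. It establishes an error bound, splits the Newton system into two, and controls one of them through a weighted least squares problem and results from [7, 8].

In this paper we replace that analysis by two observations. First, the range condition implies that the active gradients are linearly independent. Second, near $z^*$ the Newton system is that of the unsmoothed equation, up to $O(\mu^2)$ in the matrix and a term of exact order $\mu^4$ on the right-hand side. One Taylor expansion then gives all the estimates we need. No result of [4], or of the other papers cited, is assumed.

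The third assertion needs a correction. In [4, (5.33)], the distance of $z^k$ to the solutions is replaced by that of $w^k$, which drops $\mu_k$. We prove the assertion for $t_1<1$ by a different argument, and we show that for $t_1=1$ it is false in general. The version with $z^k$ in place of $w^k$ holds for all $t_1\in(0,1]$.

Sections 2 and 3 describe the algorithm and its accumulation points. Section 4 proves the main theorem. Section 5 states an extension to dependent constraints and the counterexample. Their proofs are in the Appendix and are not needed for the main theorem.

## 2. Preliminaries

The following assumption is always in force.

**Assumption 2.1.** The matrices $P^0,\dots,P^m$ are positive semidefinite, and $f(\bar x)<0$ for some $\bar x$.

Write $w=(x,\lambda)\in\Re^n\times\Re^m$ and $z=(\mu,w)$, and let $\lambda_+$ be the componentwise positive part of $\lambda$. Put

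$$
U(x):=\begin{bmatrix}f'(x)^T\\-I\end{bmatrix},\qquad
H_0(w):=\begin{pmatrix}\nabla f_0(x)\\ \lambda-f(x)\end{pmatrix}+U(x)\lambda_+,\qquad
\mathcal S:=H_0^{-1}(0).
$$

The equation $H_0(w)=0$ is the normal equation [9] of the KKT system of (1.1).

Let $\phi(a,b):=\frac12\big(b+\sqrt{b^2+4a^2}\big)$. For $a>0$, the function $\phi$ is smooth and positive, and both partial derivatives lie in $(0,1)$. Define $\Phi,\pi\in\Re^m$ by $\Phi_i:=\phi(\mu,\lambda_i)$ and $\pi_i:=\Phi_i\,\phi(\mu,-f_i(x))$. As required in [4, (2.10), (2.11)], let $g_1,g_2,g_3$ be twice continuously differentiable functions with

$$
g_i(\mu)>0\ \ (\mu\ne0),\qquad g_i(\mu)=O(\mu^2),\quad g_i'(\mu)=O(\mu)\ \ (\mu\to0). \tag{2.1}
$$

The smoothed function of [4] is $H(z):=(\mu,G(z))$, where

$$
G(z):=H_0(w)+U(x)(\Phi-\lambda_+)+T(z),\qquad
T(z):=\begin{pmatrix}g_1(\mu)x\\ g_2(\mu)\lambda+g_3(\mu)\pi\end{pmatrix}. \tag{2.2}
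$$

It is continuous, it is twice continuously differentiable for $\mu>0$, and its zero set is $\{0\}\times\mathcal S$. We denote partial derivatives by the subscripts $\mu,\lambda,w$. For $\mu>0$,

$$
G_w=\begin{bmatrix}M&f'(x)^T\Phi_\lambda\\-Rf'(x)&N\end{bmatrix},
$$

where $M:=M^0+g_1(\mu)I$ with $M^0:=P^0+\sum_{i=1}^m\Phi_iP^i$, and $R,N$ are diagonal with

$$
\begin{aligned}
R_{ii}&=1+g_3(\mu)\,\Phi_i\,\partial_2\phi(\mu,-f_i(x)),\\
N_{ii}&=1-\partial_2\phi(\mu,\lambda_i)+g_2(\mu)+g_3(\mu)\,\partial_2\phi(\mu,\lambda_i)\,\phi(\mu,-f_i(x)).
\end{aligned} \tag{2.3}
$$

The matrices $M,R,N,\Phi_\lambda$ are positive definite.

Norms are Euclidean. We write $\alpha=\Theta(\beta)$ if $C_1\beta\le\alpha\le C_2\beta$ for positive constants $C_1,C_2$.

## 3. The algorithm and its accumulation points

Fix $t_1\in(0,1]$, $t_2,\delta,\sigma,\gamma,\tau\in(0,1)$ and $\kappa,\bar\mu>0$ such that $\eta:=\gamma\bar\mu+\tau\sqrt{n+m}<1$. Put $p:=1+t_1$ and $\theta(z):=\|H(z)\|$. For $\mu>0$ define

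$$
\nu(z):=\gamma\bar\mu\min\{1,\theta^p(z)\},\qquad
u(z):=\left(\nu-\tfrac{\mu}{2}\right)U(x)\Phi_\mu+T+(\nu-\mu)T_\mu. \tag{3.1}
$$

This is [4, (3.1)–(3.7)] in matrix form, with $\nu=\bar\mu\beta$. Let $\Upsilon(z):=(\nu(z),v(z))$, where

$$
v(z):=\begin{cases}
0&\text{if }\min_i|\lambda_i|\le\kappa\mu^{t_2},\\
u(z)&\text{if }\min_i|\lambda_i|>\kappa\mu^{t_2}\text{ and }\|u(z)\|<\tau\mu\sqrt{n+m},\\
\tau\mu(1,\dots,1)^T&\text{otherwise.}
\end{cases}
$$

**Algorithm 3.1** ([4, Algorithm 3.1]). Start from $z^0=(\bar\mu,w^0)$ with $w^0$ arbitrary. At $z=z^k$, stop if $\theta(z)=0$. Otherwise find $\Delta z=(\Delta\mu,\Delta w)$ from

$$
H(z)+H'(z)\Delta z=\Upsilon(z). \tag{3.2}
$$

Set $z^{k+1}:=z+\chi_k\Delta z$, where $\chi_k$ is the largest $\chi\in\{1,\delta,\delta^2,\dots\}$ with

$$
\theta(z+\chi\Delta z)\le[1-\sigma(1-\eta)\chi]\,\theta(z). \tag{3.3}
$$

The next lemma is known [4, Section 3]. We include its proof, which is the argument of [6].

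**Lemma 3.1.** *Under Assumption 2.1, Algorithm 3.1 generates an infinite sequence with $0<\nu(z^k)\le\mu_k$, and every accumulation point is a zero of $H$.*

*Proof.* Let $\mu>0$. If $G_w(a,b)=0$, then $a^TMa+b^TNR^{-1}\Phi_\lambda b=0$, so $(a,b)=0$. Hence (3.2) has a unique solution. Since $\|\Upsilon\|\le\eta\theta$,

$$
\theta(z+\chi\Delta z)\le[1-(1-\eta)\chi]\,\theta(z)+o(\chi),
$$

uniformly on compact subsets of $\{\mu>0\}$. So the step size exists and is bounded away from zero on such sets.

We have $0<\nu(z^0)\le\mu_0$. As $\Delta\mu=\nu-\mu$ and $\theta$ decreases, induction gives

$$
\mu_{k+1}=(1-\chi_k)\mu_k+\chi_k\nu(z^k)\ge\nu(z^k)\ge\nu(z^{k+1})>0.
$$

If $z^*$ is an accumulation point, then $\theta(z^k)\downarrow\theta(z^*)$. Suppose that $\theta(z^*)>0$. Then $\mu_k\ge\nu(z^k)$ is bounded away from zero, and so are the step sizes along a subsequence converging to $z^*$. Now (3.3) gives $\theta(z^k)\to0$, a contradiction. $\square$

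## 4. Superlinear convergence under strict complementarity

### 4.1. Assumptions

Let $z^*=(0,w^*)$ with $w^*=(x^*,\lambda^*)\in\mathcal S$. By Lemma 3.1, every accumulation point has this form. Put $\mathcal B:=\{i:\lambda_i^*>0\}$ and $\mathcal N:=\{i:\lambda_i^*<0\}$, and list the indices in $\mathcal B$ first. Note that $f_{\mathcal B}(x^*)=0$.

**Assumption 4.1.** No component of $\lambda^*$ is zero.

**Assumption 4.2.** The matrix $W:=P^0+\sum_{i\in\mathcal B}\lambda_i^*P^i$ is positive definite on $\operatorname{Ker}f'_{\mathcal B}(x^*)$.

Let $I_{\mathcal N}$ consist of the rows of the $m\times m$ identity matrix indexed by $\mathcal N$, and set

$$
A(z):=\begin{bmatrix}-M&-f'(x)^T\\R_{\mathcal{BB}}f'_{\mathcal B}(x)&0\\0&-I_{\mathcal N}\end{bmatrix},\qquad
B(z):=\begin{bmatrix}-M^0&-f'(x)^T\\f'_{\mathcal B}(x)&0\\0&-I_{\mathcal N}\end{bmatrix}.
$$

**Assumption 4.3.** $\operatorname{Ran}A(z)=\operatorname{Ran}B(z)$ for all $z$ near $z^*$ with $\mu>0$.

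These follow from the hypotheses of [4, Theorem 5.3]. Assumption 4.1 is Assumption 5.1 there. Since $W$ is positive semidefinite, Assumption 4.2 is the case $\lambda=\lambda^*$ of Assumption 5.2. Assumption 4.3 is part of Assumption 5.3, which requires $A$, $B$ and a third matrix to have one common, constant range near $z^*$. We do not need $\mathcal S$ to be bounded.

### 4.2. A nonsingularity result

By Assumption 4.1, $H_0$ is a polynomial map near $w^*$, and

$$
H_0'(w^*)=\begin{bmatrix}W&f'_{\mathcal B}(x^*)^T&0\\-f'_{\mathcal B}(x^*)&0&0\\-f'_{\mathcal N}(x^*)&0&I\end{bmatrix}.
$$

If $(a,b,c)$ is in the kernel of this matrix, then $f'_{\mathcal B}(x^*)a=0$ and $a^TWa=0$. Assumption 4.2 gives $a=0$, and then $c=0$. Thus

$$
\operatorname{Ker}H_0'(w^*)=\{(0,b,0):f'_{\mathcal B}(x^*)^Tb=0\}. \tag{4.1}
$$

**Lemma 4.1.** *Under Assumptions 2.1 and 4.1–4.3, the gradients $\nabla f_i(x^*)$, $i\in\mathcal B$, are linearly independent. Hence $H_0'(w^*)$ is nonsingular.*

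*Proof.* Let $f'_{\mathcal B}(x^*)^Tb=0$. Fix a small $\mu>0$, and let $z=(\mu,x^*,\lambda)$ with $\lambda$ near $\lambda^*$. The vector $(0,b,0)$ is orthogonal to $\operatorname{Ran}B(z)$, and hence to $\operatorname{Ran}A(z)$. By (2.3) and $f_{\mathcal B}(x^*)=0$, this says that

$$
\sum_{i\in\mathcal B}\Big(1+\tfrac12g_3(\mu)\phi(\mu,\lambda_i)\Big)b_i\nabla f_i(x^*)=0 .
$$

Differentiate with respect to $\lambda_i$. Since $g_3(\mu)>0$ and $\partial_2\phi>0$, we get $b_i\nabla f_i(x^*)=0$. But $\nabla f_i(x^*)\ne0$, because $f_i$ is convex and $f_i(\bar x)<0=f_i(x^*)$. So $b=0$. $\square$

### 4.3. Estimates for one step

The next lemma collects in one identity the cancellations for which $u$ was designed; compare [4, Section 5.3 and Appendix III].

**Lemma 4.2.** *Let Assumptions 2.1 and 4.1 hold. For $z$ near $z^*$ with $\mu>0$,*

$$
G(z)=H_0(w)+O(\mu^2),\qquad G_w(z)=H_0'(w)+O(\mu^2). \tag{4.2}
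$$

*If also $\nu(z)\le\mu$, then the solution of (3.2) satisfies*

$$
G_w(z)\Delta w=-H_0(w)-U(x)\rho,\qquad\text{where }\rho_i=\Theta(\mu^4)\text{ for all }i. \tag{4.3}
$$

*Proof.* Put $s_i:=\sqrt{\lambda_i^2+4\mu^2}$. Then

$$
\Phi_i-(\lambda_i)_+=\frac{2\mu^2}{s_i+|\lambda_i|},\qquad(\Phi_\mu)_i=\frac{2\mu}{s_i},
$$

and the denominators are smooth and positive near $z^*$. Since $\pi$ and its first derivatives are bounded, (2.1) shows that $T$ and $T_w$ are $O(\mu^2)$ and that $T_\mu=O(\mu)$. This proves (4.2).

If $\nu\le\mu$, the same bounds give $u=O(\mu^2)$, so $v=u$ near $z^*$. Then (3.2) reads

$$
G_w\Delta w=u-G-(\nu-\mu)(U\Phi_\mu+T_\mu).
$$

On substituting (2.2) and (3.1), all terms containing $T$ or $\nu$ cancel. What remains is (4.3), with

$$
\rho_i=\Phi_i-(\lambda_i)_+-\frac\mu2(\Phi_\mu)_i=\frac{4\mu^4}{s_i(s_i+|\lambda_i|)^2}.\qquad\square \tag{4.4}
$$

From now on, $r:=\|H_0(w)\|$ and $r^+:=\|H_0(w+\Delta w)\|$.

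**Lemma 4.3.** *Let Assumptions 2.1 and 4.1–4.3 hold. There are $C_1,C_2>0$ such that, for $z$ near $z^*$ with $0<\nu(z)\le\mu$ and $\mu>0$,*

(a) $r=\Theta(\operatorname{dist}(w,\mathcal S))$;

(b) $\|\Delta w\|=O(r+\mu^2)$;

(c) $C_1\mu^4-C_2\,r(r+\mu^2)\le r^+\le C_2(r+\mu^2)^2$.

*Proof.* By Lemma 4.1, $r=\Theta(\|w-w^*\|)$. In particular $w^*$ is isolated in $\mathcal S$, and (a) follows. By Lemma 4.1 and (4.2), $G_w^{-1}$ is bounded. So (4.3) gives $\|\Delta w\|=O(r+\mu^4)$, which implies (b). Taylor's formula, (4.2) and (4.3) now give

$$
\begin{aligned}
H_0(w+\Delta w)&=H_0(w)+G_w\Delta w+O\big(\mu^2\|\Delta w\|+\|\Delta w\|^2\big)\\
&=-U(x)\rho+O\big(r(r+\mu^2)+\mu^6\big).
\end{aligned}
$$

The last $m$ components of $-U(x)\rho$ form the vector $\rho$. Hence $\|U(x)\rho\|=\Theta(\mu^4)$, and (c) follows. $\square$

### 4.4. Superlinear convergence

**Theorem 4.1.** *Let $\{z^k\}$ be generated by Algorithm 3.1 with $t_1\in(0,1]$, and let $z^*$ be an accumulation point. Suppose that Assumptions 2.1 and 4.1–4.3 hold. Then $z^k\to z^*$, and for all large $k$ the following hold.*

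(i) *The full step is taken: $\chi_k=1$.*

(ii) *$\theta(z^{k+1})=\Theta(\theta^{1+t_1}(z^k))$, $\ \mu_{k+1}=\Theta(\mu_k^{1+t_1})$, and*

$$
\operatorname{dist}(z^{k+1},\{0\}\times\mathcal S)=\Theta\big(\operatorname{dist}(z^k,\{0\}\times\mathcal S)^{1+t_1}\big).
$$

(iii) *If $t_1<1$, then $\operatorname{dist}(w^{k+1},\mathcal S)=\Theta\big(\operatorname{dist}(w^k,\mathcal S)^{1+t_1}\big)$.*

*Proof.* Write $\theta_k:=\theta(z^k)$ and $r_k:=\|H_0(w^k)\|$. Near $z^*$ we have $\nu=\gamma\bar\mu\theta^p$ and, by (4.2), $\theta=\Theta(\mu+r)$. By Lemma 3.1, Lemma 4.3 applies at every iterate $z$ near $z^*$. Since $\mu+\Delta\mu=\nu\le\mu$ and $p\le2$, it yields

$$
\|\Delta z\|=O(\theta(z)),\qquad\theta(z+\Delta z)=O(\nu+r^+)=O(\theta^p(z)). \tag{4.5}
$$

As $p>1$, there are $\varepsilon,C>0$ such that $\|z^k-z^*\|\le\varepsilon$ implies

$$
\chi_k=1,\qquad\theta_{k+1}\le\theta_k/2,\qquad\|z^{k+1}-z^k\|\le C\theta_k .
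$$

We conclude by the usual summation argument (compare [3, 12]). Choose $l$ with $\|z^l-z^*\|+2C\theta_l\le\varepsilon$. By induction, all later iterates stay within distance $\varepsilon$ of $z^*$, and the step lengths are summable. So the sequence converges, its limit is $z^*$, and (i) holds.

For large $k$ we now have $\mu_{k+1}=\gamma\bar\mu\theta_k^p$. By (4.5), $\mu_{k+1}\le\theta_{k+1}=O(\mu_{k+1})$. Hence $\theta_k=\Theta(\mu_k)$ and $\mu_{k+1}=\Theta(\mu_k^p)$. By Lemma 4.3(a), also $\operatorname{dist}(z^k,\{0\}\times\mathcal S)=\Theta(\mu_k+r_k)=\Theta(\mu_k)$. This proves (ii).

Finally, let $p<2$. If $r_k=O(\mu_k^\alpha)$ for some $\alpha\le2$, then Lemma 4.3(c) gives

$$
r_{k+1}=O(\mu_k^{2\alpha})=O\big(\mu_{k+1}^{2\alpha/p}\big).
$$

We may start with $\alpha=1$. Each application multiplies the exponent by $2/p>1$, so after finitely many applications it exceeds $2$. Thus $r_k=o(\mu_k^2)$, and the two bounds in Lemma 4.3(c) give $r_{k+1}=\Theta(\mu_k^4)$. Therefore

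$$
r_{k+1}=\Theta(\mu_k^4)=\Theta(\mu_{k-1}^{4p})=\Theta(r_k^p),
$$

which is (iii) by Lemma 4.3(a). $\square$

The idea of obtaining a Q-rate by showing that the error is comparable to a power of the parameter is familiar from path-following methods; see [1].

## 5. Dependent constraints and the case $t_1=1$

By Lemma 4.1, the hypotheses of [4, Theorem 5.3] exclude dependent active gradients, although that theorem was meant to avoid nonsingularity. Our proof also covers dependent gradients if we retain a different part of [4, Assumption 5.3].

**Assumption 5.1.** $\operatorname{Ran}B(z)=\operatorname{Ran}B(z^*)$ for all $z$ near $z^*$ with $\mu>0$.

**Theorem 5.1.** *Theorem 4.1 remains true when Assumption 4.3 is replaced by Assumption 5.1.*

The proof is given in Appendix I. As an example, take $n=1$, $f_0(x)=\frac12(x-1)^2$ and $f_1(x)=f_2(x)=x$. Here $\mathcal S$ is a line segment, and the assumptions of Theorem 5.1 hold at each of its relative interior points.

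The next result shows that the restriction in Theorem 4.1(iii) cannot be removed. Its proof is given in Appendix II.

**Proposition 5.1.** *Let $n=m=1$, $f_0(x)=\frac12x^2$, $f_1\equiv-1$ and $t_1=1$. The remaining parameters, the starting point and functions $g_i$ satisfying (2.1) can be chosen so that all hypotheses of [4, Theorem 5.3] hold, while $\operatorname{dist}(w^k,\mathcal S)$ is zero for every even $k$ and positive for every odd $k$.*

## Appendix

### Appendix I

*Proof of Theorem 5.1.* The proof of Theorem 4.1 uses Assumption 4.3 only through Lemma 4.3, so it suffices to prove that lemma again. We split the step along the kernel of the Jacobian, as in the analysis of stabilized SQP [11].

Let $V$ be the subspace (4.1). Any $(0,b,0)\in V$ is orthogonal to $\operatorname{Ran}B(z^*)=\operatorname{Ran}B(z)$, so $f'_{\mathcal B}(x)^Tb=0$ for $x$ near $x^*$. The polynomial $b^Tf_{\mathcal B}$ is therefore constant. It vanishes at $x^*$, so

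$$
b^Tf_{\mathcal B}\equiv0. \tag{A.1}
$$

Consequently, near $w^*$, the map $H_0$ is invariant under small translations in $V$ and takes its values in $V^\perp$. In particular, $H_0'(w)$ annihilates $V$ on both sides. Write $d=d_V+d_\perp$ for the decomposition of a vector along $V$ and $V^\perp$. By (4.1) and continuity, $\|H_0'(w)d\|=\Theta(\|d_\perp\|)$ for $w$ near $w^*$.

(a) Put $h:=w-w^*$. Then $w^*+h_V\in\mathcal S$, and

$$
H_0(w)=H_0(w^*+h_\perp)=H_0'(w^*)h_\perp+O(\|h_\perp\|^2).
$$

Hence $\operatorname{dist}(w,\mathcal S)\le\|h_\perp\|=O(r)$. The reverse bound follows from the local Lipschitz continuity of $H_0$.

(b) Put $d:=\Delta w$, $d_V=(0,b,0)$ and $E:=G_w-H_0'(w)=O(\mu^2)$. Equation (4.3) becomes

$$
H_0'(w)d_\perp+Ed=-H_0(w)-U\rho, \tag{A.2}
$$

so $\|d_\perp\|=O(r+\mu^4+\mu^2\|d\|)$. Multiplying (A.2) by $d_V^T$ gives

$$
b^TN_{\mathcal{BB}}b=d_V^TEd_V=-d_V^T(Ed_\perp+U\rho).
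$$

For $i\in\mathcal B$ we have $1-\partial_2\phi(\mu,\lambda_i)=2\mu^2/(s_i(s_i+\lambda_i))$, so $N_{ii}=\Theta(\mu^2)$ by (2.3). It follows that $\|d_V\|=O(\|d_\perp\|+\mu^2)$. Combining the two estimates,

$$
\|d_\perp\|=O(r+\mu^4),\qquad\|d_V\|=O(r+\mu^2).
$$

(c) By invariance, Taylor's formula and (A.2),

$$
H_0(w+d)=H_0(w+d_\perp)=-U\rho-Ed_V+O\big(r(r+\mu^2)+\mu^6\big).
$$

This gives the upper bound. The last $m$ components of $-U\rho-Ed_V$ form the vector $q:=\rho-N(b,0)$. Define $y_i:=-\mu^2f_i(\bar x)/N_{ii}$ for $i\in\mathcal B$ and $y_i:=1$ for $i\in\mathcal N$. Every $y_i$ is $\Theta(1)$, and (A.1) gives

$$
y^Tq=y^T\rho+\mu^2b^Tf_{\mathcal B}(\bar x)=y^T\rho=\Theta(\mu^4).
$$

This gives the lower bound. $\square$

### Appendix II

*Proof of Proposition 5.1.* Here $\mathcal S=\{w^*\}$ with $w^*=(0,-1)$, $\mathcal B=\emptyset$ and $P^0=1$. The three matrices in [4, Assumption 5.3] are diagonal and nonsingular. So all the hypotheses hold at $z^*=(0,w^*)$.

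Take $w^0=w^*$, $\kappa=1$, $t_2=\delta=\sigma=\gamma=\tau=\frac12$, $g_1=g_3=\mu^2$ and a small $\bar\mu>0$. Put $c:=\gamma\bar\mu$. Fix a smooth function $\omega:\Re\to[0,1]$ supported in $(\frac12,2)$ with $\omega(1)=1$. We consider functions

$$
g_2(\mu)=\mu^2\Big(1-c^2+\sum_{j\ \mathrm{odd}}\varepsilon_j\,\omega(|\mu|/a_j)\Big), \tag{A.3}
$$

where $0<a_{j+2}\le a_j/4$, $|\varepsilon_j|\le\frac12$, and either the sum is finite or $\varepsilon_j\to0$. The terms of the sum have disjoint supports. If $S(\mu)$ denotes the sum, then $S$, $\mu S'$ and $\mu^2S''$ are uniformly bounded and tend to zero as $\mu\to0$. Hence $g_2$ is twice continuously differentiable and satisfies (2.1) with absolute constants.

The neighborhoods and constants in Lemmas 4.2 and 4.3 and in (4.5) can therefore be chosen independently of $g_2$ and of small $\bar\mu$. The same is true of all $O$-terms below. Since $\|z^0-z^*\|=\bar\mu$ and $\theta_0=O(\bar\mu)$, the summation argument in Theorem 4.1 applies with $l=0$ once $\bar\mu$ is small. Thus, for every function (A.3), $z^k\to z^*$, every step is full and obeys (4.3), and

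$$
\mu_{k+1}=c\theta_k^2,\qquad\theta_{k+1}\le\theta_k/2 .
$$

It follows that $\mu_{k+1}\le\mu_k/4$ for all $k\ge0$.

Put $e_k:=\lambda^k+1$, and let $N_k,\rho_k$ be the values of the scalars $N,\rho$ at $z^k$. By (4.3), $x^k=0$ for all $k$, and

$$
e_{k+1}=\frac{(N_k-1)e_k+\rho_k}{N_k}.
$$

By (2.3) and (4.4),

$$
N_k-1=g_2(\mu_k)-\mu_k^2\big(1+O(|e_k|+\mu_k^2)\big),\qquad
\rho_k=\mu_k^4\big(1+O(|e_k|+\mu_k^2)\big),
$$

where the $O$-terms are functions of $\mu_k$ and $e_k$ that do not involve $g_2$.

We start with the empty sum in (A.3) and add its terms one at a time. Suppose that $k$ is even and $e_k=0$, as is the case for $k=0$. Let $j:=k+1$. By (4.2), $\theta_k=\mu_k(1+O(\mu_k^2))$, so

$$
\mu_j=c\mu_k^2\big(1+O(\mu_k^2)\big),\qquad e_j=\mu_k^4\big(1+O(\mu_k^2)\big)>0 .
$$

Hence $\rho_j/e_j=c^2\mu_j^2(1+O(\mu_k^2))$. The condition $e_{j+1}=0$ is $N_j-1=-\rho_j/e_j$. It prescribes the value

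$$
g_2(\mu_j)=\mu_j^2(1-c^2+\varepsilon_j),\qquad\text{with }\varepsilon_j=O(\mu_k^2).
$$

For small $\bar\mu$ we have $|\varepsilon_j|\le\frac12$. Add the term with this $\varepsilon_j$ and $a_j:=\mu_j$ to (A.3). The earlier terms vanish near $\mu_j$. The new term vanishes near $\mu_0,\dots,\mu_k$, so it leaves $z^0,\dots,z^j$ unchanged. It makes $e_{j+1}=0$, and the induction continues.

Since $\varepsilon_j\to0$, the resulting $g_2$ is of the form (A.3). For this function, $\operatorname{dist}(w^k,\mathcal S)=|e_k|$ vanishes exactly when $k$ is even. $\square$
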